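# Rounds of Evaluation Needed to Minimize an M♮-convex Function on a Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmenting algorithm of Murota and Shioura minimizes an M♮-convex function of $n$ binary variables on its $k$th layer in $k$ rounds of at most $n$ evaluations each. We study how far the number of rounds can be reduced. For the middle layer, and for global minimization, every randomized algorithm with a fixed number of rounds needs $2^{\Omega(n)}$ evaluations. Moreover, $\Omega(\log n)$ rounds are needed even with $2^{n^{1-\varepsilon}}$ evaluations per round, for any fixed $\varepsilon>0$. The hard functions are min-cost flow functions that are finite on the whole cube, and any point may be evaluated. For fixed $k$ and $\theta\ge 1$, we determine the number of rounds needed with $O(n^\theta)$ evaluations. It is $\sqrt{k/\theta}+O(1)$ for randomized algorithms. For deterministic algorithms we find it up to a constant factor, and it is exactly $k$ when $\theta=1$.

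Keywords: M♮-convex function, gross substitutes, greedy algorithm, adaptive complexity, lower bound.

## 1 Introduction

A greedy algorithm must finish each step before it knows what to evaluate next. When evaluations can be made in parallel, one would like to trade some of these steps for additional evaluations. We investigate this trade for the M-convex functions on generalized polymatroids of Murota and Shioura [13], now called M♮-convex functions.

Let $V$ be a set of $n$ elements, and identify $2^V$ with $\{0,1\}^V$. A function $f:2^V\to\mathbf R\cup\{+\infty\}$ is M♮-convex if it has the following property:

**(MG-EXC)** $\forall X,Y\in\operatorname{dom}f$, $\forall u\in X\setminus Y$,
$$f(X)+f(Y)\ge\min\Big[f(X-u)+f(Y+u),\ \min_{v\in Y\setminus X}\{f(X-u+v)+f(Y+u-v)\}\Big].$$

We assume $f(\emptyset)<+\infty$ throughout. Layer $k$ is the restriction of $f$ to the sets of size $k$. By [13, Theorem 3.3], adding the best element to a minimizer of one layer gives a minimizer of the next. The resulting *augmenting algorithm* reaches layer $k$ in $k$ rounds.

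In general, an algorithm with $r$ *rounds* submits $r$ successive batches of sets and receives their exact values after each batch. Its computation is unrestricted, and its output need not have been evaluated.

Earlier lower bounds are of two kinds. If $\operatorname{dom}f$ is unknown, minimization includes finding a matroid base with an independence oracle. Karp, Upfal, and Wigderson [10] showed that this needs $\tilde\Omega(n^{1/3})$ rounds of polynomially many queries. Their $O(\sqrt n)$ upper bound has since been improved, beginning with [11], and $O(\sqrt k\log(n/k))$ rounds suffice for a weighted matroid of rank $k$ [2]. This obstruction depends on the value $+\infty$. With a rank oracle, an optimal base is found in one round (see [2]).

Finite-valued M♮-convex functions are the negatives of gross substitutes valuations [6]. Kupfer, Qian, Balkanski, and Singer [12] studied approximate maximization of monotone such valuations subject to $|X|\le k$. They proved a nearly logarithmic lower bound on rounds when only sets of size at most $k$ may be evaluated. For unrestricted evaluations, their lower bound covers one round. The polynomial lower bounds of [3] concern submodular minimization and the intersection of two matroids, and do not apply to a single M♮-convex function.

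Our main result is a lower bound for exact minimization of finite-valued functions with unrestricted evaluations. It holds for the min-cost flow functions of [13, Example 2.2].

**Theorem 1.1** *Let $r,q\ge1$. For every randomized algorithm with $r$ rounds of at most $q$ evaluations each, there is an M♮-convex min-cost flow function $f:2^V\to\mathbf R$, attaining its minimum in layer $\lfloor n/2\rfloor$, such that the algorithm outputs a minimizer of $f$ with probability at most*
$$2(r+1)^2\,q\,\exp\Big(-\frac{n}{512(r+1)9^r}\Big).$$

Thus, for fixed $r$, success probability $2/3$ requires $q=2^{\Omega(n)}$, so exhaustive search is optimal up to the constant in the exponent. If $q\le2^{n^{1-\varepsilon}}$ for a fixed $0<\varepsilon<1$, it requires $r\ge(\varepsilon-o(1))\log_9n$. We do not prove a matching upper bound for growing $r$.

For a fixed layer we obtain matching bounds. Fix $k\ge1$ and $\theta\ge1$, and consider algorithms that minimize layer $k$ of every M♮-convex function having a finite value in that layer. They may use $O(n^\theta)$ evaluations, with a constant depending on $k$ and $\theta$. Let $D(k,\theta)$ be the least number of rounds of a deterministic such algorithm. Define $R(k,\theta)$ likewise for randomized algorithms with success probability at least $2/3$.

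**Theorem 1.2** (i) $\sqrt{k/\theta}\le R(k,\theta)\le\sqrt{k/\theta}+11$.

(ii) $D(k,1)=k$. *For $\theta>1$ and $\Lambda=\ln\frac{\theta}{\theta-1}$,*
$$\min\{k,\sqrt{k\Lambda/2}\}\le D(k,\theta)\le\min\{k,\lceil\sqrt{12k\Lambda}\,\rceil\}.$$

*The lower bounds hold already for finite-valued min-cost flow functions.*

With linearly many evaluations, the augmenting algorithm is therefore round-optimal among deterministic algorithms, whereas randomization reduces its $k$ rounds to $\sqrt k+O(1)$.

Several ingredients of the proofs are known. Hard functions that disclose one piece per step go back to [10, 14, 15], and hiding a bipartition from balanced queries appears in [5]. The difficulty is to do this within (MG-EXC), which is not preserved by sums or maxima. We use an electrical network, obtained by applying Gremban's doubling [8] to the Kac–Murdock–Szegő matrix [9], and add free arcs of small capacity. Theorem 1.2 uses nested random sets in the manner of [1, 12], an adversary modelled on Valiant's [16], and the sampling argument of [4, 7].

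Section 2 constructs the hard functions. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4, with two calculations deferred to the Appendix.

## 2 Two Families of Min-cost Flow Functions

Consider a directed graph whose vertices include $V$ and a root $o$. Each arc has integer or infinite capacity bounds and a convex cost. For $x\in\mathbf Z^V$, let $f(x)$ be the least cost of an integral flow that has net outflow $x(v)$ at each $v\in V$ and is conserved outside $V+o$. We call $f$ a *min-cost flow function*. If it does not take the value $-\infty$, it is M♮-convex [13, Theorem A.4]. In both examples below, $\operatorname{dom}f=\{0,1\}^V$.

**Example 2.1 (Hidden signs)** Let $N=r+1$, assume $n\ge16N9^r$, and put
$$\tau=\Big\lfloor\frac{n}{16N3^r}\Big\rfloor\ge3^r,\qquad m=8\cdot3^r\tau .$$
Partition $V$ into blocks $B_1,\dots,B_N$ of size $2m$ and a remainder $B_0$. Divide each of $B_1,\dots,B_N$ into $m$ pairs. A *signing* $\sigma$ assigns $+1$ to one element of each pair and $-1$ to the other.

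The graph has additional vertices $t^+,t^-$ for $t=1,\dots,N$, and four kinds of arcs.

(a) Each $v\in B_t$ with $t\ge1$ has an arc to $t^+$ or $t^-$, according to $\sigma(v)$. Each $v\in B_0$ has an arc to $o$. These arcs have bounds $[0,1]$ and cost zero.

(b) An arc from $t^\pm$ to $o$ carries the fixed flow $m(1\pm3^{1-t})/2$ at cost zero. This amount is an integer in $[0,m]$.

(c) An arc from $t^+$ to $t^-$ has bounds $[-2\tau,2\tau]$ and cost zero.

(d) A *resistor* of conductance $\gamma$ is an arc without bounds on which a flow $\xi$ costs $2\xi^2/\gamma$. For each ordered pair $t\ne u$, there is a resistor from $t^+$ to $u^-$ of conductance $3^{-|t-u|}$. From each of $t^+$ and $t^-$, there is a resistor to $o$ of conductance $(3^{1-t}+3^{t-N})/2$.

Denote the resulting function by $f_\sigma$. Only the arcs (a) depend on $\sigma$.

**Example 2.2 (Hidden chain)** Let $1\le r<k\le n$ and $c=\lfloor(k-1)/r\rfloor$. Then $c\ge1$ and $c+1\ge k/r$. Give types to *slots* $1,\dots,n$ as follows:

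- slots $1,\dots,k-1$ have types $1,\dots,r$ in nondecreasing order, each occurring at least $c$ times;
- slot $k$ has type $r+1$;
- the later slots have types $1,\dots,r$ cyclically.

Let $J$ be a chain $V=J_0\supseteq J_1\supseteq\dots\supseteq J_{r+1}$. In a slot of type $t$, an element earns profit $r+2-t$ if it belongs to $J_t$, and zero otherwise. Let $g_J(X)$ be the maximum profit of a bijection from $X$ to the first $|X|$ slots. With $M=(r+1)n$, put
$$f_J(X)=M|X|(|X|+1)/2-g_J(X).$$

To represent $f_J$ by flows, use arcs $v\to v'$, $v'\to j$, and $j\to o$ with bounds $[0,1]$, for all elements $v$ and slots $j$. Their unit costs are zero, minus the profit, and $Mj$, respectively. Using any other set of slots than the first $|X|$ costs at least $M$ more and earns at most $M$ in total. Hence the minimum cost is $f_J(X)$.

## 3 Lower Bound for the Middle Layer

If $n<16N9^r$, the bound in Theorem 1.1 exceeds one. We may therefore work with Example 2.1. For $X\subseteq V$ and $1\le t\le N$, put
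$$s_t(X)=|X\cap B_t|-m,\qquad d_t(X)=\sum_{v\in X\cap B_t}\sigma(v).$$
The vector $s(X)$ does not depend on $\sigma$, and $d(X)\equiv s(X)\pmod2$.

Let $y_t$ be the flow on the $t$th arc of kind (c), and set $w_t=d_t(X)-2y_t$. The net flow from $t^\pm$ into the resistors must be
$$z(t^\pm)=\tfrac12\big(s_t\pm(w_t-3^{1-t}m)\big).\tag{1}$$
For $s,w\in\mathbf Z^N$ with $w\equiv s\pmod 2$, these supplies are integers. Let $\Phi(s,w)$ be the least cost of an integral flow that carries them to $o$ through the resistors. The function $\Phi$ does not depend on $\sigma$.

**Lemma 3.1** *There is a function $K(s)$ such that $0\le\Phi(s,w)-K(s)-H(w)\le9^r$, where*
$$H(w)=(w_1-m)^2+\frac98\sum_{u=2}^N\Big(w_u-\frac{w_{u-1}}3\Big)^2 .$$

The proof is in Appendix A. Although every two blocks are joined by resistors, $H$ couples only consecutive blocks.

For $1\le t\le N$, define
$$f^t_\sigma(X)=\min\{\Phi(s(X),w)\mid w\equiv s(X)\ (\mathrm{mod}\ 2),\ |w_u-d_u(X)|\le4\tau\ \ (1\le u\le t)\}.$$
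The minimum exists because $H$ has bounded sublevel sets. We have $f_\sigma=f^N_\sigma$, and $f^t_\sigma$ depends only on the signs in $B_1,\dots,B_t$.

The next lemma places no condition on $X$ in the first $t-1$ blocks.

**Lemma 3.2** *If $|d_u(X)|\le\tau$ for all $u\ge t$, then $f_\sigma(X)=f^t_\sigma(X)$.*

**Proof.** Let $w$ attain $f^t_\sigma(X)$. It suffices to show that $|w_u-d_u(X)|\le4\tau$ also holds for $u>t$.

Put $w'_u=w_u$ for $u\le t$. For $u=t+1,\dots,N$ in turn, choose an integer $w'_u\equiv s_u(X)\pmod 2$ with $|w'_u-w'_{u-1}/3|\le1$. Since $w'$ is feasible for $f_\sigma^t(X)$, Lemma 3.1 gives $H(w)\le H(w')+9^r$. Cancelling the first $t$ terms, we obtain
$$\sum_{u>t}\Big(w_u-\frac{w_{u-1}}3\Big)^2\le r+8\cdot9^{r-1}\le9^r\le\tau^2 .$$
Thus $|w_u|\le|w_{u-1}|/3+\tau$ for $u>t$. Also $|w_t|\le|d_t(X)|+4\tau\le5\tau$. Induction gives $|w_u|\le3\tau$, and hence $|w_u-d_u(X)|\le4\tau$, for all $u>t$. ■

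**Lemma 3.3** *The function $f_\sigma$ attains its minimum in layer $\lfloor n/2\rfloor$. Every minimizer $X$ of $f_\sigma$ satisfies $d_N(X)\ge4\tau$.*

**Proof.** Clearly $f_\sigma\ge0$. Take $m(1\pm3^{1-t})/2$ elements of sign $\pm1$ from each $B_t$ with $t\ge 1$, and $\lfloor|B_0|/2\rfloor$ elements from $B_0$. This set has size $\lfloor n/2\rfloor$. Its value is zero, since the arcs (a) and (b) carry all the flow.

Consequently, every minimizer $X$ has a flow that vanishes on all resistors. By (1), this flow has $w_N=3^{-r}m=8\tau$. Therefore $d_N(X)\ge w_N-4\tau=4\tau$. ■

**Proof of Theorem 1.1.** Choose $\sigma$ uniformly at random. By averaging, it suffices to bound the success probability of a deterministic algorithm.

For fixed $X$ and $u$, the number $d_u(X)$ is a sum of at most $m$ independent uniform signs, one for each pair of $B_u$ split by $X$. Hoeffding's inequality and $\tau\ge n/(32N3^r)$ give
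$$\Pr[|d_u(X)|>\tau]\le2\exp\Big(-\frac{\tau^2}{2m}\Big)\le\delta,\qquad\text{where }\ \delta=2\exp\Big(-\frac n{512N9^r}\Big).\tag{2}$$

Consider the *simulated run* in which round $t$ is answered by $f^t_\sigma$. If its answers become inconsistent, let the algorithm continue in any fixed way within its budget. The queries of round $t$ depend only on the signs in $B_1,\dots,B_{t-1}$. Hence (2) applies to each such query for every $u\ge t$. The output depends only on the signs in $B_1,\dots,B_r$, so (2) applies to it with $u=N$.

Except with probability $(rqN+1)\delta\le N^2q\delta$, all these values $|d_u|$ are at most $\tau$. In that event, Lemma 3.2 and induction on $t$ show that the simulated run is the actual run. By Lemma 3.3, its output is not a minimizer. ■

## 4 Rounds for a Fixed Layer

In this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $\theta$.

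### 4.1 Lower bounds

At least one round is necessary, and the lower bounds of Theorem 1.2 do not exceed $k$. It is therefore enough to consider $r$ rounds of at most $q$ evaluations each, with $1\le r<k$. We use Example 2.2.

Put $h(s)=c+1+\lfloor\max(0,s-k)/r\rfloor$, and call $X$ *$t$-sparse* if $|X\cap J_t|<h(|X|)$. Since $s\le k+r(h(s)-c)\le kh(s)$, we have
$$\binom{s}{h(s)}p^{h(s)}\le(3kp)^{h(s)}\le(3kp)^{c+1}\qquad(0\le p\le1/(3k)).\tag{3}$$

**Lemma 4.1** (i) *Let $1\le t\le r$. If $X$ is $t$-sparse, then $f_J(X)$ is unchanged when $J_{t+1},\dots,J_{r+1}$ are replaced by $\emptyset$.*

(ii) *If $|J_r|\ge k$ and $J_{r+1}=\{z\}$, then every minimizer of layer $k$ contains $z$.*

**Proof.** (i) Suppose that, in an optimal bijection, an element $v$ earns positive profit in a slot of type greater than $t$. Then $v\in J_t$, and the first $|X|$ slots include at least $h(|X|)-1$ slots of type $t$. At most $h(|X|)-2$ elements of $X-v$ belong to $J_t$. So some slot of type $t$ holds an element outside $J_t$. Interchanging that element with $v$ increases the profit, a contradiction. Hence removing the profits of types greater than $t$ does not change the optimum.

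(ii) All of the first $k$ slots can earn their full profit simultaneously, and this requires $z$ in slot $k$. ■

**Proof of the lower bound in Theorem 1.2 (i).** Put $d=\lceil3k(4rq)^{1/(c+1)}\rceil$, and suppose $n\ge4kd^r$. For $t=1,\dots,r$, choose $J_t$ uniformly among the subsets of $J_{t-1}$ of size $4kd^{r-t}$. Let $J_{r+1}=\{z\}$, with $z$ uniform in $J_r$.

Simulate the algorithm, answering round $t$ with the chain truncated after $J_t$. Given $J_1,\dots,J_{t-1}$, the queries of round $t$ are independent of $J_t$. Any $h$ given elements all belong to $J_t$ with conditional probability at most $d^{-h}$. By (3), each query fails to be $t$-sparse with probability at most $1/(4rq)$.

Lemma 4.1 (i) now shows that the simulated and actual runs agree with probability at least $3/4$. The simulated output, which we may take to be a $k$-set, contains $z$ with probability at most $1/4$. The algorithm thus succeeds with probability at most $1/2$.

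Success probability $2/3$ therefore forces $n<4kd^r=O(q^{r^2/k})$. For $q=O(n^\theta)$, this gives $r\ge\sqrt{k/\theta}$. ■

**Proof of the lower bounds in Theorem 1.2 (ii).** We may assume $q\ge n$. An adversary chooses $J_t$ after seeing the queries of round $t$. Put $\mu=|J_{t-1}|$, and retain each element of $J_{t-1}$ independently with probability
$$p=(\mu/q)^{1/c}/(18k^2).$$
For each query $X$, delete one element from each wholly retained $h(|X|)$-subset of $X$. By (3), the expected number of deletions is at most
$$q(3kp)^{c+1}=3kp\mu(6k)^{-c}\le p\mu/2.$$
Hence some $J_t\subseteq J_{t-1}$ with $|J_t|\ge p\mu/2$ makes all the queries $t$-sparse. The adversary answers with the chain truncated after this $J_t$. By Lemma 4.1 (i), the answers are correct for every continuation of the chain.

We have $q/|J_t|\le36k^2(q/|J_{t-1}|)^{1+1/c}$. Therefore $q/|J_r|=O((q/n)^P)$, where $P=(1+1/c)^r$. If $|J_r|>k$, the adversary can choose $z\in J_r$ outside the output. So correctness implies $|J_r|\le k$, and
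$$q=\Omega\big(n^{P/(P-1)}\big).\tag{4}$$
This excludes $\theta=1$, so $D(k,1)\ge k$. For $\theta>1$ it yields $\Lambda\le\ln P\le r/c\le2r^2/k$. ■

### 4.2 Upper bounds

We break ties lexicographically. This amounts to adding a sufficiently small linear function, which preserves (MG-EXC). We may thus assume that all finite values of $f$ are distinct.

The *greedy sequence* of $A\subseteq V$ lists the elements chosen by the augmenting algorithm on $A$, continuing until no extension has finite value. Let $G_j(A)$ be the set of its first $j$ terms, or of all its terms if there are fewer. By [13, Theorem 3.3], $G_j(A)$ is the unique best subset of $A$ of its size. Our task is to find $G_k(V)$.

The following lemma is a form of the familiar substitutability of M♮-convex functions.

**Lemma 4.2** *If $A\subseteq A'$, then $G_j(A')\cap A\subseteq G_j(A)$.*

**Proof.** Put $X=G_j(A')$ and $Y=G_j(A)$, so that $|X|\ge|Y|$. Suppose $u\in(X\cap A)\setminus Y$. We claim that some $v\in Y\setminus X$ satisfies
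$$f(X)+f(Y)\ge f(X-u+v)+f(Y+u-v).$$
For $|X|=|Y|$, this is the exchange property of a layer [13, Theorem 3.1]. For $|X|>|Y|$, the greedy sequence of $A$ ends at $Y$. Then $f(Y+u)=+\infty$, and (MG-EXC) gives the claim. The inequality contradicts the unique optimality of $X$ and $Y$. ■

The deterministic upper bound is proved in Appendix B. The randomized algorithm repeatedly splits $V$ into classes. Each class either shrinks or acquires a longer greedy prefix that excludes all its members. Put
$$C=\lceil2\sqrt{k\theta}\,\rceil,\qquad\eta=\frac{4\theta}{(C+6)^2},\qquad b_j=(C+1-j)\eta\quad(1\le j\le C+1).$$

Form a rooted tree with labels $(\ell,a)$, starting from $(0,0)$. A node is a leaf if $\ell\ge k$ or $a\ge1$. Otherwise it has $C+1$ children, the $j$th labelled $(\ell+j-1,a+b_j)$. The quantity $\ell+a/\eta$ increases by $C$ along each edge. Hence the depth $\Delta$ satisfies
$$\Delta\le\Big\lceil\frac kC+\frac{C+12+36/C}{4\theta}\Big\rceil\le\sqrt{k/\theta}+9.\tag{5}$$

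For each inner node and each $j\le C$, draw $Z_j\subseteq V$ by including every element with probability $\rho_j=\min(1,n^{a+b_j-1})$. All these choices are independent.

We attach sets $T$ and $I$ to each node, with $T=\emptyset$ and $I=V$ at the root. At an inner node, put $A_j=I\cap Z_j$, and say that $v\in I$ *passes test $j$* if
$$v\in G_{\ell+j}(T\cup A_j\cup\{v\}).$$
The set $I'$ of child $j\le C$ consists of the elements whose first passed test is $j$. Child $C+1$ receives those that pass no test. Child $1$ has $T'=T$, and child $j\ge2$ has $T'=G_{\ell+j-1}(T\cup A_{j-1})$. Let $U$ be the union of the sets $I$ at the leaves with $a\ge1$.

**Lemma 4.3** (i) *At every node, $T\cap I=\emptyset$ and $G_\ell(T\cup I)=T$.*

(ii) *At every node, $\mathbf E|I|=O(\max(1,n^{1-a}))$.*

(iii) *$G_k(V)\subseteq U$ and $\mathbf E|U|=O(1)$.*

**Proof.** (i) The property holds at the root and is inherited by first children. At child $j\ge2$, each $v\in I'$ fails test $j-1$. So $v\notin T'$, and making $v$ available does not change the first $\ell+j-1$ greedy steps on $T\cup A_{j-1}$, including an early stop. The same steps are therefore taken on $T'\cup I'$.

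(ii) Condition on the sets $T,I$ of an inner node. Whether $v$ passes test $j$ is independent of whether $v\in Z_j$. Thus the expected number of elements that pass is
$$\rho_j^{-1}\,\mathbf E|A_j\cap G_{\ell+j}(T\cup A_j)|\le(\ell+j)/\rho_j.$$
This proves the bound for children $j\le C$. Child $C+1$ inherits it, since $b_{C+1}=0$.

(iii) The sets $I$ at the leaves partition $V$. If $\ell\ge k$, then (i) and Lemma 4.2 give $I\cap G_k(V)=\emptyset$. The size bound follows from (ii), as the tree has $O(1)$ nodes. ■

It remains to process each level of the tree in one round. For this we test the elements needed for the next samples one round ahead of the others.

At an inner node, let $Q_j$ be the greedy sequence of $T\cup A_j$, cut off after $\ell+j$ terms. Let $I^-$ be the set $I$ of the parent, with $I^-=V$ at the root. Let $W$ consist of the elements of $I^-$ that belong to some set $Z_i$ drawn at a child of the node.

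**Sampling Algorithm**

STEP 0: Draw all the sets $Z_j$, and put $t=0$.

STEP 1: In a single round, evaluate

(a) $f(Y\cup\{v\})$ for all $v\in V$ and all prefixes $Y$ of the sequences $Q_j$ at depths less than $t$;

(b) $f(T\cup S\cup\{v\})$ at each inner node of depth $t$, for all $j\le C$, all $S\subseteq A_j$ with $|S|\le j-1$, and all $v\in A_j\cup W$.

STEP 2: If $t<\Delta$, increase $t$ by one and return to STEP 1.

STEP 3: Evaluate all $k$-subsets of $U$, and output the best.

**Proof of the upper bound in Theorem 1.2 (i).** We claim that the algorithm knows the following when it enters STEP 1:

- the sequences $Q_j$ and the sets $I$ at depths less than $t$;
- the sets $T$ and $A_j$ at the inner nodes of depth $t$.

This is true for $t=0$, and it suffices to specify the queries. The values (a) decide all tests at depths less than $t$, so they determine the sets $I$ at depth $t$. By Lemma 4.3 (i), the values (b) determine the sequences $Q_j$ at depth $t$ and the outcomes of all tests for $v\in I\cap W$. These give the sets $T$ and $A_j$ at depth $t+1$. The claim follows by induction. In particular, $U$ is known at STEP 3, and the output is correct by Lemma 4.3 (iii).

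Along an edge, $a$ increases by at most $C\eta$. Lemma 4.3 (ii) and independence of the samples give
$$\mathbf E|A_j|=O(n^{b_j}),\qquad\mathbf E|W|=O(n^{1-a+C\eta}\cdot n^{a+2C\eta-1})=O(n^{3C\eta}).$$
There are $O(1)$ sets $A_j$, $W$, and $U$. By Markov's inequality, with probability at least $2/3$ all their sizes are within a constant factor of the bounds on their expectations. We abort if one is larger.

Then (a) uses $O(n)$ evaluations and STEP 3 uses $O(1)$. Part (b) uses $O(n^\theta)$, because
$$(j-1)b_j+3C\eta\le\eta(C^2/4+3C)\le\theta .$$
The number of rounds is $\Delta+2$, and (5) completes the proof. ■

## 5 Concluding Remarks

**Remark 5.1** For sufficiently large $\lambda$, the function $\lambda|X|+f_\sigma(\emptyset)-f_\sigma(X)$ is a strictly increasing gross substitutes valuation [6]. Theorem 1.1 therefore applies to exact maximization of such valuations subject to $|X|\le\lfloor n/2\rfloor$. It also applies to answering a single demand query, at the uniform price $\lambda$, by value queries.

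**Remark 5.2** Let $k\ge2$ be fixed. Taking $r=k-1$ in (4) shows that a deterministic algorithm that saves even one round over the augmenting algorithm needs $\Omega(n^{1+1/(2^{k-1}-1)})$ evaluations.

**Remark 5.3** The constants in Section 4.2 grow rapidly with $k$, so those algorithms give no polynomial bound for the middle layer. We leave open whether every finite-valued M♮-convex function can be minimized in polylogarithmically many rounds of polynomially many evaluations.

## Appendix: Proofs

### A The Proof of Lemma 3.1

Let $\Gamma$ be the $N\times N$ matrix with zero diagonal and $\Gamma_{tu}=3^{-|t-u|}$ for $t\ne u$. Since
$$\sum_{u\ne t}3^{-|t-u|}=1-\tfrac12(3^{1-t}+3^{t-N}),$$
the conductances at each vertex $t^\pm$ sum to one. The Laplacian of the resistors, with the row and column of $o$ removed, is therefore
$$L=\begin{pmatrix}\mathrm{Id}&-\Gamma\\-\Gamma&\mathrm{Id}\end{pmatrix}.$$
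It is strictly diagonally dominant, and hence positive definite.

The cheapest real flow with supplies $z$ is the electrical flow with potentials $L^{-1}z$. Its cost is $2z^\top L^{-1}z$. Put $\bar w_t=w_t-3^{1-t}m$. By (1) we have $z=\frac12(s,s)+\frac12(\bar w,-\bar w)$, so
$$2z^\top L^{-1}z=s^\top(\mathrm{Id}-\Gamma)^{-1}s+\bar w^\top(\mathrm{Id}+\Gamma)^{-1}\bar w.\tag{6}$$
Let $K(s)$ be the first term.

Define a matrix $F$ by $(Fx)_1=x_1$ and $(Fx)_t=x_t-x_{t-1}/3$ for $t\ge2$. The matrix $F(\mathrm{Id}+\Gamma)$ is upper triangular, with diagonal $(1,8/9,\dots,8/9)$. Thus $F(\mathrm{Id}+\Gamma)F^\top$ is both upper triangular and symmetric, and equals $\operatorname{diag}(1,8/9,\dots,8/9)$. It follows that
$$(\mathrm{Id}+\Gamma)^{-1}=F^\top\operatorname{diag}(1,9/8,\dots,9/8)\,F.$$
Hence the second term of (6) is $H(w)$, and $\Phi\ge K+H$.

For the upper bound, recall that the supplies are integers. By integrality of flow polytopes, the electrical flow is the mean of a random integral flow with the same supplies, in which each arc value is rounded up or down. Each arc value has variance at most $1/4$. The expected additional cost on a resistor of conductance $\gamma$ is therefore at most $1/(2\gamma)$. There are $N(N+1)$ resistors, each of conductance at least $3^{-r}$. Consequently,
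$$\Phi-K-H\le\tfrac12(r+1)(r+2)\,3^r\le9^r.\qquad■$$

### B The Upper Bounds in Theorem 1.2 (ii)

The augmenting algorithm gives $D(k,\theta)\le k$. We may therefore assume $\theta>1$ and $\Lambda\le k$. Put $\varepsilon=\theta-1$ and
$$a_i=\varepsilon(e^{i\Lambda/k}-1)\qquad(0\le i\le k).$$
Then $a_0=0$, $a_k=1$, and
$$a_i-a_{i'}\le(a_i+\varepsilon)(i-i')\Lambda/k\qquad(i'\le i).\tag{7}$$

Order $V$. For each $i$, cut it into consecutive intervals of length $2^{\lceil a_i\log_2n\rceil}$, the last possibly shorter. These are the $O(n^{1-a_i})$ *intervals of level $i$*. The partitions are nested, and level $k$ consists of $V$ alone. Let $C\ge1$ now be the largest integer with $C(C+1)\le2k/\Lambda$.

We maintain the following invariant. After $t$ rounds, $G_j(B)$ is known for every interval $B$ of level $i$ and every $1\le j\le k$ with $i+j\le tC$.

In round $t+1$, consider an interval $B$ of level $i$. For each $1\le h\le\min\{k,(t+1)C-i\}$, we form a list $L_h\subseteq B$ containing the $h$th term of its greedy sequence, if that term exists.

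- If $i+h\le tC$, the term is already known, so $|L_h|\le 1$.
- Otherwise, put $i'=\max(0,tC-h)$. If $i'=0$, take $L_h=B$. If $i'>0$, take the union of the known sets $G_h(B')$ over the intervals $B'\subseteq B$ of level $i'$. Lemma 4.2 shows that this list contains the required term.

In the second case, $|L_h|=O(n^{a_i-a_{i'}})$ and $i-i'\le i+h-tC$. As $h$ varies, the numbers $i+h-tC$ are distinct integers in $[1,C]$. By (7), the exponents in these bounds sum to at most
$$(a_i+\varepsilon)\frac{\Lambda C(C+1)}{2k}\le a_i+\varepsilon.$$

For every $h$ in the above range, evaluate all sets $\{v_1,\dots,v_h\}$ with $v_1\in L_1,\dots,v_h\in L_h$. The best evaluated $h$-set of finite value is $G_h(B)$. If there is none, the greedy sequence has fewer than $h$ terms. This restores the invariant with $O(n^{a_i+\varepsilon})$ evaluations per interval, and $O(n^\theta)$ in total.

After $\lceil2k/C\rceil$ rounds, $G_k(V)$ is known. Finally, $6C^2\ge(C+1)(C+2)>2k/\Lambda$ gives $2k/C<\sqrt{12k\Lambda}$. ■
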